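# Learning Equilibrium under Unending Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct learning equilibria for first-price auctions, of one good or many, that use one noisy private bit per stage and withstand any prescribed sublinear number of failures. For one good we prove matching lower bounds.

## 1 INTRODUCTION

Two questions can be asked about agents who learn in a repeated game without a prior. The first is where their play converges. For first-price auctions it has been studied for belief-based rules (Hon-Snir, Monderer, & Sela (1998)) and for no-regret and gradient rules (e.g. Deng, Hu, Lin, & Zheng (2022); Ahunbay, Zheng, & Lin (2026)). The second is whether an agent wants to run the rule at all. Rules from which no agent gains by deviating, whichever game is being played, form a *learning equilibrium* (Brafman & Tennenholtz (2004)).

Ashlagi, Monderer, & Tennenholtz (2006), henceforth AMT, asked that this property survive failures of the agents and of the monitoring system. Their main theorem provides such a *robust* learning equilibrium for the repeated first-price auction. It concerns a single good, it assumes that the winning bid and the number of winners are announced, and it requires all failures to end after finitely many stages. We remove these three restrictions together, and determine how many failures can be tolerated and at what cost.

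Several other works are close to ours. Ex post equilibria of general repeated games have been studied with observed actions (Hörner & Lovo (2009); Hörner, Lovo, & Tomala (2011)) and with public signals (Fudenberg & Yamamoto (2010)). Our signals are private and may be forged. Nisan, Schapira, Valiant, & Zohar (2011) show that repeated best response is incentive compatible in several auctions, for bidders who see enough to best respond. Hoy, Jain, & Wilkens (2013) study bidders who know only whether they win and who lower a profit target when they lose, but they take this behavior as an axiom. Ausubel & Milgrom (2002) show that, for substitutes, such bidding is an equilibrium of a single ascending auction with binding bids. In our setting goods are sold at every stage, so a deviator can lie low and then buy cheaply, and her purchases look like failures or noise.

Our results fall into three parts.

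The first part defines robustness against a *budget*: an adversary may tamper with the bids and signals of all agents in $B(T)$ of the first $T$ stages.

The second part treats the auction of AMT. For every $B(T)=o(T)$ we give a robust learning equilibrium in which a bidder is told only whether she obtained the good, even if this report is wrong with a known probability $\eta<1/2$ at every stage. The gain from deviating and the number of stages spent outside the one-stage equilibrium are $O(B(T))$ without noise and $O(B(T)+\sqrt{T\log T})$ with noise. As a joint bound on these two quantities, the first rate is optimal among all algorithms. The second is optimal among algorithms that never bid above their value, as ours and that of AMT never do. No linear budget can be tolerated.

The third part treats first-price package auctions. Under gross substitutes the same algorithm has the same guarantees and approaches an efficient one-stage equilibrium. With complements this is impossible in general, but we show that the Vickrey–Clarke–Groves (VCG) outcome is still the limit of a robust learning equilibrium.

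## 2 LEARNING EQUILIBRIUM WITH A FAILURE BUDGET

### 2.1 Repeated Games with Private Monitoring

Let $N=\{1,\dots,n\}$, $n\ge2$. Player $i$ has a finite type set $V_i$, a finite action set $X_i$ and a payoff function $u_i(v_i,x)$. A *state* $v\in\prod_iV_i$ is fixed once, and $i$ is told $v_i$. A *monitoring device* assigns to each action profile $x$ a distribution $q(\cdot|x)$ on a finite set of signal profiles. Each player sees only her own signal.

### 2.2 Failure Patterns

Stage $t$ has four steps.

1. The players choose actions.
2. An adversary may replace any of them. The resulting *executed* profile $x(t)$ determines the payoffs.
3. Signals are drawn from $q(\cdot|x(t))$.
4. The adversary may replace any of the signals before they are delivered.

A *failure pattern* is a rule for the adversary. It may randomize, and it may depend on the state and on everything that has happened so far. A stage is *faulty* if something is replaced in it. A player's strategy may randomize, and may depend on her type, her chosen and executed actions, and the signals delivered to her. Her total payoff is
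$$U_i=\liminf_{T\to\infty}\frac1T\,E\sum_{t\le T}u_i(v_i,x(t)).$$

A *budget* is a positive, non-decreasing, unbounded function $B$ such that $B(t)/t$ is non-increasing and at most 1. A pattern is *$B$-bounded from $T_0$* if, on every play and for every $T\ge T_0$, at most $B(T)$ of the first $T$ stages are faulty. It is *$B$-bounded* if this holds for some $T_0$. The players know $B$ but not $T_0$.

### 2.3 Robustness and Error

A *target* assigns an action profile $x^*(v)$ to every state. Put $u_i^*(v)=u_i(v_i,x^*(v))$. Given a strategy profile $f$, a state and a pattern, let $D(T)$ be the expected number of stages $t\le T$ with $x(t)\ne x^*(v)$.

We call $f$ a *$B$-robust learning equilibrium with limit $x^*$* if, at every state and under every $B$-bounded pattern, $D(T)=o(T)$ and no unilateral deviation gives a player $i$ more than $u_i^*(v)$.

A complying player then gets exactly $u_i^*(v)$ under every such pattern, and a deviator gets no more under any of them. A pattern confined to a finite initial period is $B$-bounded for every $B$. So the definition implies $F$-robustness in the sense of AMT, with $F$ containing all the failure patterns they allow.

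For a quantitative version, say that $f$ has *error at most $e(T)$* against a pattern if, at every state, $D(T)\le e(T)$ and every unilateral deviation of every player $i$ satisfies
$$E\sum_{t\le T}u_i(v_i,x(t))\le Tu_i^*(v)+e(T).\tag{1}$$
The gain from deviating over $T$ stages is then $O(e(T))$. Error $o(T)$ against every $B$-bounded pattern makes $f$ a $B$-robust learning equilibrium.

## 3 UNENDING FAILURES IN AUCTIONS

In the auction of AMT, $V_i=X_i=\{1,\dots,m\}$. If $k$ players submit the highest bid, each of them gets $(v_i-x_i)/k$, and the others get 0. Let
$$c_i=\max(1,v_i-1),\qquad d_i=\max_{j\ne i}c_j,\qquad x_i^*(v)=\min(c_i,d_i+1).\tag{2}$$
This is the one-stage equilibrium used by AMT, with one adjustment. A player with $v_i\ge3$ whose rivals all have value 1 bids 2, since bidding 1 need not be a best response for her.

Player $i$ is *secure* at $x$ if $x_i>x_j$ for all $j\ne i$. A device is *$(\eta,\gamma)$-informative*, where $\gamma>0$, if each player $i$ can compute from her executed action and her signal a bit $y_i$ such that
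$$P(y_i=1\mid x)=\eta\ \text{ if $i$ is secure},\qquad P(y_i=1\mid x)\ge\eta+\gamma\ \text{ otherwise}.$$
The bits of different players may be correlated in any way. Here are three examples.

- The *winning-bid device* of AMT announces the highest bid and the number of players who made it. It is $(0,1)$-informative.
- The *allocation device* breaks ties by a fair lottery and tells each player only whether she obtained the good. It is $(0,\frac12)$-informative.
- The *noisy allocation device* also flips each report independently with probability $\eta\in(0,\frac12)$. It is $(\eta,\frac12-\eta)$-informative.

Define
$$\rho(t)=2B(t)+r(t),\qquad r(t)=\begin{cases}1&\eta=0,\\ 2\sqrt{t\ln(t+1)}&\eta>0.\end{cases}$$

We prove three theorems. The first is the main result, and the other two mark its limits.

**Theorem 3.1** *Let the device be $(\eta,\gamma)$-informative. Against every pattern that is $B$-bounded from $T_0$, the Ladder algorithm defined below has error at most*
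$$9nm^2\,\frac{\rho(T)+T_0}{\gamma}\tag{3}$$
*for all $T$. Hence, if $B(T)=o(T)$, it is a $B$-robust learning equilibrium whose limit is the one-stage equilibrium (2).*

**Theorem 3.2** *Let $m\ge4$, let the device be arbitrary, and let the target be (2).*

*(a) If a profile has error at most $e(T)$ against all patterns that are $B$-bounded from 1, then $e(T)\ge(B(T)-2)/(4m+8)$. If $B(T)$ is not $o(T)$, there is no $B$-robust learning equilibrium with limit (2).*

*(b) Suppose that $q(s|x)\ge\kappa>0$ for all $s$ and $x$, as holds for the noisy allocation device. If a profile has error at most $e(T)$ in the absence of failures, then $e(T)=\Omega(\sqrt T)$. If its strategies never bid above their values, then $e(T)=\Omega(\sqrt{T\log T})$.*

**Theorem 3.3** *Let $m\ge4$. Consider the allocation device, or the winning-bid device with $n\ge3$. For any profile, let $D_0(T)$ be the maximum of $D(T)$ over the states in the absence of failures. There are a state and a pattern that alters only signals such that, for all $T$, the expected number of faulty stages up to $T$ is at most $2D_0(T)$, and $D(T)\ge T-D_0(T)$.*

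We describe the algorithm in a form that will also serve in Section 4. A *ladder* of player $i$ is a list of actions $a_i(0),\dots,a_i(L_i)$, with $L_i\le m$, that depends only on her type. Its positions are called *rungs*. In this section the ladder is $1,2,\dots,c_i$.

Let $\theta(t)$ be the least power of 2 that is at least $\rho(t)$. An *epoch* is a maximal interval of stages on which $\theta$ is constant. Epochs are finite and $\theta\ge2$. The values of $\theta$ in the epochs that meet $[1,T]$ sum to at most
$$2\theta(T)\le4\rho(T).\tag{4}$$

**The Ladder Algorithm:**

- At the start of each epoch set the rung $\ell_i=0$ and the counter $Z_i=0$.
- At stage $t$ choose $a_i(\ell_i)$ and compute the bit $y_i(t)$.
- If $\ell_i<L_i$, add $y_i(t)-\eta$ to $Z_i$. If now $Z_i\ge\theta(t)$, increase $\ell_i$ by 1 and set $Z_i=0$.

Acting only when a count exceeds a statistical allowance follows the review strategies of Radner (1985). Enlarging the allowance by a corruption budget is familiar from bandit problems (Lykouris, Mirrokni, & Paes Leme (2018)).

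**Observation 3.4** *The algorithm is deterministic, never bids above the player's value, and uses neither $n$ nor $\gamma$.*

**Example 3.5** *Let $v=(6,4)$, with the winning-bid device and no failures. In a long epoch both players bid 1, then 2, then 3, for $\theta$ stages each. The bids are then $(4,3)$ until the epoch ends. Player 2 could instead bid 1, so that player 1 stops at 2, and occasionally take the good by bidding 3. However she spaces these purchases within the epoch, player 1 moves up after $\theta$ of them.*

Call a player *pressed* if she is below her last rung and is not secure. We will charge both profitable deviations and departures from the target to pressed players. Let $\hat y_j(t)$ be the bit that $j$ would compute from the signal drawn in step 3. It equals $y_j(t)$ at non-faulty stages. In the next three lemmas the device is $(\eta,\gamma)$-informative and the pattern is $B$-bounded from $T_0$. Thus at most $T_0+B(T)$ of the first $T$ stages are faulty, for every $T$.

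**Lemma 3.6** *If $j$ follows the algorithm then, whatever the others do, the expected number of stages $t\le T$ at which she is pressed is at most $(7m\rho(T)+T_0)/\gamma$.*

**Proof:** Let $J$ be the set of stages $t\le T$ at which $j$ is below her last rung. Within an epoch, $J$ splits into at most $m$ runs, one for each rung. The sum of $y_j(t)-\eta$ over a run is a value of the counter, so it is less than $\theta+1\le3\theta/2$. By (4), on every play $\sum_{t\in J}(y_j(t)-\eta)\le6m\rho(T)$. Therefore
$$\sum_{t\in J}(\hat y_j(t)-\eta)\le6m\rho(T)+T_0+B(T)\le7m\rho(T)+T_0.$$
Condition on everything up to step 2 of stage $t$. This determines whether $t\in J$. The conditional mean of $\hat y_j(t)-\eta$ is 0 if $j$ is secure and at least $\gamma$ otherwise. Taking expectations proves the lemma. $\square$

**Lemma 3.7** *Whatever the players do, the epochs can be classified along the play as good or bad, so that the bad epochs have expected total length at most $T_0+n$ and the following hold almost surely for every player $j$ and every interval $I$ inside a good epoch.*

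*(i) If $j$ is secure at all non-faulty stages of $I$, then $\sum_{t\in I}(y_j(t)-\eta)<\theta$.*

*(ii) If $r(t)=2\sqrt{t\ln(t+1)}$ and $j$ is secure at no non-faulty stage of $I$, then $\sum_{t\in I}(y_j(t)-\eta)>\gamma|I|-\theta$.*

**Proof:** Consider an epoch with last stage $\tau$, so that $\theta\ge2B(\tau)+r(\tau)$. Call it bad if $\tau<T_0$. These epochs have total length less than $T_0$. Any other epoch has at most $B(\tau)$ faulty stages.

If $\eta=0$ and $r=1$, call all other epochs good. In (i), $y_j(t)=0$ at the non-faulty stages, so the sum is at most $B(\tau)<\theta$.

Now let $r(t)=2\sqrt{t\ln(t+1)}$, with any $\eta\ge0$. Put $p_j(t)=P(\hat y_j(t)=1\mid x(t))$ and $\xi_j(t)=\hat y_j(t)-p_j(t)$. Call the epoch bad also if $|\sum_{t\in I}\xi_j(t)|\ge r(\tau)$ for some $j$ and some interval $I$ in it. The $\xi_j(t)$ are martingale differences with conditional range of length 1. By the Azuma–Hoeffding inequality and a union bound, this event has probability at most $2n\tau^2(\tau+1)^{-8}$. The expected total length of such epochs is at most $\sum_{\tau\ge1}2n\tau^3(\tau+1)^{-8}<n$.

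In (i), $y_j(t)-\eta$ equals $\xi_j(t)$ at non-faulty stages and is at most $\xi_j(t)+2$ at faulty ones. In (ii), $y_j(t)-\eta-\gamma$ is at least $\xi_j(t)$ at non-faulty stages and at least $\xi_j(t)-2$ at faulty ones. Summing over $I$ gives both claims. $\square$

**Lemma 3.8** *Suppose that $u_i\le m$, $u_i^*\ge0$ and $x_i^*=a_i(\ell_i^*)$ for all $i$, and that the following hold at every state. Here "on her ladder" means that player $j$ stands on some rung $\ell_j$ and plays $a_j(\ell_j)$.*

*(P1) If all players are on their ladders and $\ell_i=\ell_i^*<L_i$, then $i$ is secure.*

*(P2) If all players are on their ladders, $\ell\le\ell^*$, and nobody is pressed, then $\ell=\ell^*$.*

*(P3) If every $j\ne i$ is on her ladder and is not pressed at $x$, then $u_i(v_i,x)\le u_i^*$, whatever $x_i$ is.*

*Then the Ladder algorithm has error at most (3).*

**Proof:** Let $K=T_0+B(T)$ and $H=(7m\rho(T)+T_0)/\gamma$. Suppose that all players comply. In a good epoch, (P1) and Lemma 3.7(i) show that a player who reaches rung $\ell_i^*$ stays there. So $\ell\le\ell^*$ throughout the epoch. By (P2), a stage with $x(t)\ne x^*$ lies in a bad epoch, is faulty, or has a pressed player. Hence
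$$D(T)\le T_0+n+K+nH\le9nm(\rho(T)+T_0)/\gamma.$$
Suppose that $i$ deviates. By (P3), she earns more than $u_i^*$ only at stages that are faulty or at which another player is pressed. The excess at such a stage is at most $m$. So (1) holds with $m(K+nH)$, which is at most (3). $\square$

**Proof of Theorem 3.1:** We verify the three conditions.

(P1) If $x_i^*<c_i$ then $x_i^*=d_i+1$, which exceeds every bid on the other ladders.

(P2) Every insecure player $j$ bids $c_j\ge x_j^*$. If some player $i$ is secure then all the others are insecure, so $x_i\ge d_i+1\ge x_i^*$. Thus $x\ge x^*$, and equality follows.

(P3) If $i$ is not a highest bidder she gets 0. Otherwise no $j\ne i$ is secure, so each of them bids $c_j$. Let $k\ge1$ of them bid $d_i$. The payoff of $i$ is then at most
$$\max\Big\{v_i-d_i-1,\ \frac{v_i-d_i}{k+1}\Big\}.$$
If $c_i>d_i$, the first term equals $u_i^*\ge1$ and the second is at most $(u_i^*+1)/2\le u_i^*$. If $c_i=d_i$, the second term equals $u_i^*$ and the first is at most 0. If $c_i<d_i$, then $v_i\le d_i$ and both terms are at most 0.

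Lemma 3.8 now gives (3). The same computation shows that (2) is a one-stage equilibrium. Indeed, if $c_i\ge d_i$ then $x_{-i}^*=c_{-i}$, and if $c_i<d_i$ then some rival's target bid is at least $c_i+1\ge v_i$. $\square$

The lower bounds use the states $v=(4,2,2,\dots,2)$ and $v'=(4,3,2,\dots,2)$. Here $x^*(v)=(2,1,1,\dots,1)$, $x^*(v')=(3,2,1,\dots,1)$ and $u_2^*(v')=0$.

**Proof of Theorem 3.2:** Fix $T$ and write $e=e(T)$. In both parts the state is $v'$, and player 2 deviates by simulating her strategy for type 2.

(a) Let $k=\lceil T/B(T)\rceil\le2T/B(T)$. For $0\le h<k$ let $I_h=\{k+h,2k+h,\dots\}\cap[1,T]$. Consider the pattern that acts at those stages of $I_h$ at which the chosen profile is $x^*(v)$. It replaces the bid of player 2 by 2 and delivers fresh signals drawn from $q(\cdot|x^*(v))$. Up to any stage $t\le T$ it acts at most $t/k\le tB(T)/T\le B(t)$ times, so it is $B$-bounded from 1.

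Player 2 hides the replacements from her simulation. The chosen profiles are then distributed as the failure-free play at $v$, so in expectation at most $e$ of the first $T$ differ from $x^*(v)$. She earns at least $-m$ at those stages, $1/2$ when the pattern acts, and 0 otherwise. The sets $I_h$ partition $\{k,\dots,T\}$. Hence for some $h$, (1) gives
$$e\ge\frac{T-k-e}{2k}-me.$$
It follows that $(m+2)e\ge B(T)/4-1/2$.

If $B(T)$ is not $o(T)$, there is an integer $k$ with $B(t)\ge t/k$ for all $t$. Use the same pattern on all multiples of $k$. If $D(T)=o(T)$ at $v$ without failures, the deviation gives $U_2\ge1/(2k)>u_2^*(v')$.

(b) There are no failures now. Whenever the simulation asks for the bid 1, player 2 bids 2 with probability $\varepsilon$, and does not tell the simulation. Let $z(t)$ consist of the simulation's bid and the bids of the others. Let $Y$ count the stages $t\le T$ with $z(t)\ne x^*(v)$. When $z(t)=x^*(v)$ her expected payoff is $\varepsilon/2$. Her payoff can be negative only when the simulation asks for a bid above 3.

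Let $Q$ be the law of the profiles $z(t)$ and all signals up to stage $T$. Let $P$ be this law for $\varepsilon=0$, which is that of the play at $v$. Then $E_PY\le e$. Given the past, $z(t)$ has the same law under $P$ and $Q$. Given also $z(t)$, the signals have laws $q_0$ and $(1-\varepsilon)q_0+\varepsilon q_1$, where $q_0=q(\cdot|z(t))$ and $q_1$ is a probability distribution. Relative entropy is at most the $\chi^2$-divergence, which here is $\varepsilon^2\sum_s(q_1(s)-q_0(s))^2/q_0(s)\le\varepsilon^2/\kappa$. By the chain rule, $\mathrm{KL}(Q\|P)\le T\varepsilon^2/\kappa$. The data processing inequality then gives, for every event $\mathcal E$ with $P(\mathcal E)\le\alpha<1$,
$$Q(\mathcal E)\le\frac{T\varepsilon^2/\kappa+\ln2}{\ln(1/\alpha)}.\tag{5}$$

Suppose first that the strategies never bid above their values, so that her payoffs are non-negative. We may assume $T\ge2^{16}$ and $e\le T^{3/4}/2$. Then $P(Y>T/2)\le T^{-1/4}$. With $\varepsilon^2=\kappa\ln T/(16T)$, (5) gives $Q(Y>T/2)\le1/2$. Hence
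$$e\ge\frac\varepsilon2E_Q(T-Y)\ge\frac{\varepsilon T}8=\frac{\sqrt{\kappa T\ln T}}{32}.$$

In general take $\varepsilon^2=\kappa\ln2/T$. Since $P(Y>16e)\le1/16$, (5) gives $Q(Y>16e)\le1/2$. Let player 2 quit, and bid 1 from then on, as soon as the simulation has asked for more than $16e$ bids other than 1. Her losses total at most $16me$. The play is unchanged until she quits, and she does not quit if $Y\le16e$. Hence $e\ge\frac\varepsilon4(T-16e)-16me$, and $e=\Omega(\sqrt T)$. $\square$

**Proof of Theorem 3.3:** The state is $v$. Let $w=v$ for the allocation device, and $w=(4,2,3,2,\dots,2)$ for the winning-bid device. The adversary runs two imaginary repeated auctions. In the first, the real players other than 2 face a simulated player 2 of type 3. In the second, the real player 2 faces simulated rivals with types $w_{-2}$. Each real player is delivered the signals of her own imaginary auction. The two auctions are therefore distributed as the failure-free plays at $v'$ and at $w$.

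When both are on target, the real bids are $(3,1,\dots,1)$ and the true signals coincide with the imaginary ones. Under the allocation device they say that player 1 wins and the others lose. Under the winning-bid device they say that the highest bid is 3 and that one player made it. So a stage is faulty only if one of the imaginary auctions is off target. Whenever the first is on target, player 1 bids $3\ne x_1^*(v)$. Both bounds follow. $\square$

For these devices, Theorem 3.3 explains two features of Theorem 3.1. First, a budget has to be specified: no profile converges under all patterns with $o(T)$ expected failures. Second, convergence cannot be required to occur in finite time. If a profile settles on (2) by a fixed stage when nothing fails, the pattern above is finite and keeps player 1 overpaying forever. In particular, for $n\ge3$ and $m\ge4$, the extension of finite-time convergence to system failures, which AMT mention without proof, has to be understood in a weaker sense such as $D(T)=o(T)$.

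## 4 UNENDING FAILURES IN PACKAGE AUCTIONS

Now a finite set $M$ of goods is sold at every stage. A type is a monotone valuation $v_i:2^M\to\{0,\dots,m\}$ with $v_i(\emptyset)=0$. A bid offers prices in $\{0,\dots,nm\}$ for some non-empty bundles, possibly none. The seller accepts at most one offer from each player, on disjoint bundles, so as to maximize revenue. Winners pay their offers.

Ties are broken by a fixed priority. Give the player–good pairs distinct weights from $\frac12,\frac14,\dots$. Let $\delta_i(S)$ be the total weight of the pairs $(i,g)$ with $g\in S$, and let $\delta(A)=\sum_i\delta_i(A_i)$ for an allocation $A$. The seller maximizes the *score*, which is revenue plus $\delta(A)$. Distinct allocations have distinct values of $\delta$ in $[0,1)$, so the maximizer is unique. A player is *secure* if she receives a non-empty bundle. The device is $(\eta,\gamma)$-informative with respect to this notion.

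A valuation satisfies *gross substitutes* if, for all real vectors of item prices $p\le p'$ and every bundle $S$ optimal at $p$, some bundle optimal at $p'$ contains the goods of $S$ whose prices did not change. A *mechanism* assigns to each state an allocation $A(v)$ of all the goods and non-negative integer payments $p_i(v)$. It is *truthful* if no player ever gains by misreporting her type. It is *individually rational* if always $p_i(v)\le v_i(A_i(v))$.

**Theorem 4.1** *If all types satisfy gross substitutes, then the Ladder algorithm, with ladders that never offer more than a bundle's value, has error at most (3) against every pattern that is $B$-bounded from $T_0$. Its target is an efficient one-stage equilibrium in which every player gets her VCG payoff or one unit less.*

**Theorem 4.2** *Let the valuations be arbitrary and let $B(T)=o(T)$. A mechanism is the outcome of the limit of a $B$-robust learning equilibrium if and only if it is truthful and individually rational. In that case the error can be made $O(T_0+B(T)+\sqrt{T\log T})$. In particular, this holds for VCG.*

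The first proof uses the profit-target bids of Bernheim & Whinston (1986), and adapts to the integer grid their analysis by Ausubel & Milgrom (2002). We rely on one theorem of the latter paper: *if all valuations are monotone and satisfy gross substitutes, then the maximal total value attainable by a set of bidders is a submodular function of that set.*

**Proof of Theorem 4.1:** The bid with *profit target* $\pi_i$ offers $v_i(S)-\pi_i$ for every non-empty $S$ with $v_i(S)\ge\pi_i$. The ladder lists these bids for $\pi_i=m,m-1,\dots,0$. Write $\pi(C)=\sum_{j\in C}\pi_j$.

Let $W(C)$ be the maximum of $\sum_{j\in C}(v_j(A_j)+\delta_j(A_j))$ over allocations to $C$. Adding an additive function preserves gross substitutes, so $W$ is submodular. With $\mu_i=W(N)-W(N\setminus i)$ we have $0\le\mu_i<m+1$ and
$$W(C\cup i)-W(C)\ge\mu_i\qquad(i\notin C).\tag{6}$$
The target is given by $\pi_i^*=\lfloor\mu_i\rfloor$. If $\mu_i>0$, then $W(N)$ and $W(N\setminus i)$ are attained by different allocations, so $\mu_i$ is not an integer.

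Let $A$ be the allocation chosen by the seller and let $R$ be its score. If the members of $C$ are on their ladders, then
$$R\ge W(C)-\pi(C).\tag{7}$$
To see this, take an allocation attaining $W(C)$ and drop every player who has no offer on her bundle. For such a player either the bundle is empty or her value for it is at most $\pi_j-1$. So her contribution to $W(C)-\pi(C)$ is at most 0.

(P1) Suppose that $\pi_i=\pi_i^*\ge1$ and that $i$ is not in the set $C$ of winners. Then $\mu_i>\pi_i$, and (6) gives
$$R\le W(C)-\pi(C)<W(C\cup i)-\pi(C\cup i),$$
contradicting (7). It also follows that $u_i^*=\pi_i^*$ for every $i$.

Next let all $j\ne i$ be on their ladders, let $i$ bid arbitrarily, and let $C$ be the set of winners other than $i$. Then
$$u_i+R+\pi(C)=\sum_jv_j(A_j)+\delta(A)\le W(C\cup i).$$
Applying (7) to $N\setminus i$ gives
$$u_i\le W(C\cup i)+\pi\big(N\setminus(C\cup i)\big)-W(N\setminus i).\tag{8}$$

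(P3) If no $j\ne i$ is pressed, the losers among them have $\pi_j=0$. So (8) gives $u_i\le\mu_i$. As $u_i$ is an integer, $u_i\le\pi_i^*$.

(P2) If nobody is pressed then $u_i=\pi_i$ for all $i$, and (P3) gives $\pi\le\pi^*$. The assumption $\ell\le\ell^*$ means $\pi\ge\pi^*$.

Lemma 3.8 gives the error bound. If the others use $\pi^*$, repeated use of (6) bounds the right side of (8) by $\mu_i$. So the target is a one-stage equilibrium. At the target the losers have $\pi_j^*=0$, and (7) with $C=N$ shows that $A$ attains $W(N)$. Since values are integers and $0\le\delta<1$, $A$ is efficient and $\mu_i$ differs from the VCG payoff by less than 1. $\square$

Before the next proof we show that the substitutes assumption cannot be dropped from Theorem 4.1, whatever the algorithm. Note that the outcome of any limit $x^*$ of a robust learning equilibrium is truthful and individually rational. Indeed, without failures player $i$ obtains $u_i(v_i,x^*(v_i',v_{-i}))$ by behaving as type $v_i'$, and 0 by making no offers.

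**Example 4.3** *There are two goods. Player 1 wants only the first and player 2 only the second, each with value 1 or 4. Player 3 wants only the pair, with value 4. Suppose that the limit is efficient. When players 1 and 2 have values $(1,4)$, player 1 gets her good and pays at most 1. By truthfulness she pays at most 1 at $(4,4)$, and symmetrically so does player 2. There player 3 gains by offering 3 for the pair. So the limit is not a one-stage equilibrium.*

In the next proof the players communicate through their bids. A deviator can add a transmission but cannot erase one, so a code for one-sided errors exposes tampering (cf. Berger (1961)). Inconsistent reports are exposed by an echo round (cf. Goldwasser & Lindell (2005)).

**Proof of Theorem 4.2:** Necessity was noted above. Let $(A,p)$ be truthful and individually rational.

*The target.* For a state $w$ let $\sigma=\sum_jp_j(w)+\delta(A(w))$, and let $h_j$ be the largest integer with $h_j+\delta_j(M)<\sigma$. Note that $h_j\le nm$. The bid $x_j^*(w)$ offers $p_j(w)$ for $A_j(w)$ if this bundle is non-empty. It also offers $h_j$ for $M$ if $h_j\ge0$ and $A_j(w)\ne M$. Accepting all offers of the first kind gives score $\sigma$, and every other choice gives less. So $x^*(w)$ produces the outcome of the mechanism. The *blockade* is the bid whose only offer is $nm$ for $M$.

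*The strategies.* Use the epochs defined by $r(t)=2\sqrt{t\ln(t+1)}$, even if $\eta=0$. Each epoch has a talking phase with a fixed schedule, followed by a trading phase. Both are cut short when the epoch ends.

A *slot* from $j$ to $k$ lasts $\lceil2\theta/\gamma\rceil$ stages. Throughout it, $k$ offers 0 for $M$, player $j$ either offers 1 for $M$ (she *beeps*) or offers nothing, and the others offer nothing. Player $k$ *hears* a beep if $\sum(y_k(t)-\eta)\ge\theta$ over the slot. To send a message from a finite set, $j$ uses one slot for each possible message and beeps only in the intended one. The message is *readable* if $k$ hears exactly one beep.

First every player sends her type to every other player. Let $w^j$ consist of the type of $j$ and the types she has read, or let $w^j=\bot$ if some message was unreadable. Then every $j$ sends $w^j$ to every other player. Player $j$ is *calm* if $w^j\ne\bot$ and all second messages to her are readable and equal to $w^j$.

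In the trading phase a player who is not calm plays the blockade. A calm player with $A_j(w^j)=\emptyset$ plays $x_j^*(w^j)$. Any other calm player runs the Ladder algorithm on two rungs: $x_j^*(w^j)$ and then the blockade. Only players of this last kind can be pressed. The proof of Lemma 3.6 applies unchanged to the trading phases. By (4), the talking phases occupy $O(\rho(T))$ of the first $T$ stages.

*Compliance.* A beep makes the listener insecure whatever third parties bid. So by Lemma 3.7(ii), in a good epoch every beep between complying players is heard, and a readable message between them is correct. If all players comply, the listener is secure in silent slots, and by Lemma 3.7(i) she hears nothing there. All players are then calm with $w^j=v$. By Lemma 3.7(i) again, no player can be the first to leave her first rung. Hence $D(T)=O(T_0+\rho(T))$.

*Deviation.* Let $i$ deviate. Consider a non-faulty trading stage of a good epoch at which no $j\ne i$ is pressed. By Lemmas 3.6 and 3.7, the expected number of other stages up to $T$ is $O(T_0+\rho(T))$. So it suffices to show that $u_i\le u_i^*$ at this stage. Since $u_i^*\ge0$, we may assume that $i$ wins a bundle $S\ne\emptyset$, at a price $b$. Then no other player receives $M$.

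If some $j\ne i$ plays the blockade, the revenue is at least $nm$. Each other winner pays at most $m$, so $b\ge m$ and $u_i\le0$.

Otherwise all $j\ne i$ are calm. They hold a common profile $w$ with $w_{-i}=v_{-i}$, and they bid $x_j^*(w)$. Those with $A_j(w)\ne\emptyset$ are secure, so they receive $A_j(w)$. Since $A(w)$ allocates all the goods, $S\subseteq A_i(w)$. Suppose that $b\le p_i(w)-1$. Then $\sigma\ge1$, and the chosen score is at most $\sigma-1$. But any $j\ne i$ then has $h_j\ge0$ and $A_j(w)\ne M$, and her offer for $M$ has score at least $\sigma-1$. This contradicts the fact that the seller chose the unique maximizer. Hence $b\ge p_i(w)$, and by monotonicity and truthfulness
$$u_i\le v_i(A_i(w))-p_i(w)\le u_i^*(v).$$

Finally, with monotone integer valuations VCG can allocate all the goods, and its payments are non-negative integers. $\square$

## 5 Efficiency and Limitations

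The error bounds hold at all horizons simultaneously, so they also cover impatient agents. For a discount factor $\beta$ let $h=\lceil1/(1-\beta)\rceil$. Summation by parts and the inequality $\rho(T)\le\rho(h)(1+T/h)$ bound the normalized discounted gain from a deviation by $O(\rho(h)/h)$.

An organizer who supplies the Ladder algorithm has to know the noise level $\eta$ and to choose a budget $B$. Theorems 3.1 and 3.2 show that the cost of this choice is proportional to the protection it buys. The rates are tight in $T$ and $B$, and we have not optimized the dependence on $n$, $m$ and $\gamma$. Under noise, a factor $\sqrt{\log T}$ remains open for algorithms that may bid above their values. The strategies of Theorem 4.2 do make such bids, and their constants grow with the number of states.
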